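# Coverage of the Sign-Perturbed Sums Method with Frozen Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sign-Perturbed Sums (SPS) method gives confidence regions whose coverage is exact for all independent, symmetric noises. This guarantee is an average over a table of random signs. If the table is drawn once and then kept, for example by fixing a seed, the relevant quantity is the coverage conditional on the table. We determine its worst case over all noises and regressors. For scalar regression with $n$ observations, $m$ sums and a fixed level $p>1/2$, the worst-case loss of coverage has, with high probability, the exact order
$$\sqrt{\frac{\log n}{m}\,\log\frac{m}{\log n}}\qquad(2\log n\le m\le n).$$
No moment assumption is needed. In particular, a frozen random table is asymptotically distribution-free if and only if $m/\log n\to\infty$. This condition is also sufficient uniformly in the number of parameters.

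*Keywords:* system identification, randomized methods, conditional coverage, sign-flip tests

## 1. Introduction

Finite-sample system identification aims at uncertainty statements that hold for the available data without knowledge of the noise distribution. SPS (Csáji et al., 2015) achieves this by ranking a reference sum among $m-1$ copies whose terms are multiplied by random signs. Its regions have exact coverage and are strongly consistent (Weyer et al., 2017). Their size was bounded for scalar problems by Szentpéteri and Csáji (2024), and later for general and ridge regression (Szentpéteri and Csáji, 2025, 2026).

To keep the intervals bounded (see Carè, 2022), the scalar analysis fixes two signs in every perturbed sum: its assumption A4 sets $\alpha_{i,1}=1$ and $\alpha_{i,2}=-1$. Fixing just these signs can reduce any nominal coverage above $1/2$ to $1/2$ (Proposition 1). Yet an implementation with a fixed seed fixes *all* the signs. Its long-run success frequency is the coverage conditional on one table, and the inputs of later experiments may even be designed from results computed with that table. This raises the question of the paper: **is SPS still distribution-free once its signs have been drawn?**

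For specially constructed tables the answer is known. A fixed table that forms a group gives a valid test (Hartigan, 1969; Koning and Hemerik, 2024). Other fixed sets of transformations can fail (Southworth et al., 2009), and are repaired by drawing a fresh reference element at every use (Hemerik and Goeman, 2018; Ramdas et al., 2023). Ramdas et al. stress that one cannot condition on this draw, and Corradini et al. (2026) make the same point about recorded seeds.

We know of no earlier uniform bound on the conditional coverage for the i.i.d. table that SPS actually uses. Vapnik–Chervonenkis theory gives an error of order $\sqrt{n/m}$, which is void when $m\le n$. Any useful bound must also exploit the form of the statistic. Indeed, if the rows of the table are linearly independent over $\mathbb F_2$, then some product of noise signs is reversed by every row, and the test based on that product rejects with probability $1/2$.

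Write
$$\Psi(s)\doteq\min\Big\{1,\sqrt{s\log(2+1/s)}\Big\}.$$
The contributions are the following.

1. With high probability, one table has coverage error $O(\Psi(\log(nm)/m))$ simultaneously for all scalar systems and all confidence levels (Theorem 8).
2. For $m\le n$ and fixed $p>1/2$, a matching undercoverage occurs with bounded i.i.d. noises. Thus both logarithms are necessary (Theorem 9).
3. The condition $m/\log n\to\infty$ suffices for any number of parameters (Theorem 11).

Section 2 recalls the algorithm and the tools we use. Section 3 contains the results and their proofs. Section 4 gives two numerical examples, and Section 5 concludes.

## 2. The SPS algorithm with frozen signs

### 2.1 Setting and assumptions

The data come from the scalar system $y_t=\varphi_t\theta^*+w_t$, $t=1,\dots,n$, where $n\ge2$. We assume:

- **A1.** *The noises $\{w_t\}$ are independent, nonatomic and symmetric about zero.*
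- **A2.** *The regressors $\{\varphi_t\}$ are almost surely nonzero and independent of the noises.*

### 2.2 The algorithm and its conditional coverage

Let $0<q<m$ be integers, $p\doteq1-q/m$ and $M\doteq m-1$. The *table* $A=(\alpha_{i,t})$ is an $M\times n$ matrix of independent uniform signs, with rows $\alpha_i$ and columns $c_t$. Put
$$S_0(\theta)\doteq\sum_t\varphi_t(y_t-\varphi_t\theta),\qquad S_i(\theta)\doteq\sum_t\alpha_{i,t}\varphi_t(y_t-\varphi_t\theta).$$
The region $\mathcal C_p$ consists of those $\theta$ for which at least $q$ of the numbers $|S_i(\theta)|$ exceed $|S_0(\theta)|$. Ties are resolved by a random order, and our results hold for every such order.

We write $\mathbb P_A$ for probability with the table and the order held fixed. For each fixed system, $\mathbb P_A(\theta^*\in\mathcal C_p)$ averages to $p$ (Csáji et al., 2015). Here the table comes first, and the system may depend on it.

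### 2.3 Notation and tools

Products of vectors are coordinatewise, $\Phi$ is the standard normal distribution function, and $C$ denotes absolute constants. The uniform law on $\{\pm1\}^n$ is $\mu_0$, the vector $\epsilon$ has law $\mu_0$, and $\mu$ is the empirical law of the rows of $A$. For $\nu\in\{\mu,\mu_0\}$, we write $\nu(g)$ for the integral of $g$ and $\|g\|_\nu$ for its $L^2$ norm. The characteristic function of $\nu$ is $\hat\nu(v)\doteq\nu(e^{\mathrm i\langle v,\cdot\rangle})$.

We use four standard facts.

- **F1.** Suppose that, at every point, the squared changes of a real function $g$ under the $n$ single sign flips sum to at most $v$. Then $\mathbb P(|g(\epsilon)-\mu_0(g)|>z)\le2e^{-z^2/v}$ (Boucheron et al., 2013, Ch. 5).
- **F2.** For $B>0$, $\mathbb E\sup_{\|v\|_1\le B}|\hat\mu(v)-\hat\mu_0(v)|\le CB\sqrt{\log(2n)/M}$. This follows from symmetrization and contraction (Boucheron et al., 2013, Ch. 11).
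- **F3.** The functions $\Phi(\text{affine function of }l\text{ given coordinates})$ have pseudo-dimension at most $l+1$. Hence they have an $\varepsilon$-net in $L^1(\mu_0)$ with at most $(C/\varepsilon)^{l+1}$ elements (Haussler, 1995).
- **F4.** If $X_j$ are independent and centered with total variance $\sigma^2$, then $|\mathbb P(\sum X_j\le s)-\Phi(s/\sigma)|\le C\sum\mathbb E|X_j|^3/(\sigma+|s|)^3$ (Bikelis, 1966). Gaussian summands can be omitted from the sum of third moments, by splitting them into small pieces.

## 3. Conditional coverage of SPS

### 3.1 Tables with two opposite columns

Assumption A4 of Szentpéteri and Csáji (2024) makes the first two columns opposite. The next statement concerns coverage only, not their bounds on size.

**Proposition 1.** *If $c_s=-c_t$ for some $s\ne t$, there is a system satisfying A1 and A2 with $\mathbb P_A(\theta^*\in\mathcal C_p)=1/2$ for every $q$. A random table has such a pair with probability at least $1-2^m/(n(n-1))$.*

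**Proof.** Take i.i.d. noises uniform on $[-2,-1]\cup[1,2]$. Let $\varphi_s=\varphi_t=5n$, and let the other regressors equal $1$. If $w_sw_t>0$, then $|S_0(\theta^*)|\ge8n$, while $|S_i(\theta^*)|\le7n$ for all $i\geq1$. If $w_sw_t<0$, the roles are reversed. This proves the first claim.

The events $\{c_s=-c_t\}$ are pairwise independent and have probability $2^{-M}$, so Chebyshev's inequality gives the second. $\square$

### 3.2 Scalar regression: the upper bound

Fix $\delta\in(0,1)$ and set
$$L\doteq\log(nm/\delta),\qquad\eta\doteq L/M,\qquad r\doteq\lceil\log(1/\eta)\rceil,\qquad\Delta\doteq\sqrt{r\eta}.$$
In Lemmas 3–7, $\eta$ is assumed to be below a small absolute constant. Then $r$ is large, $r\le2L$ and $e^{-r}\le\eta$. A property holds for a *typical table* if it fails with probability at most $Ce^{-L}$.

We first reduce coverage to a statement about randomly shifted rows. For a subset $E$ of the cube, let
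$$\mathrm{disc}_E(y)\doteq\tfrac1M\#\{i:\alpha_iy\in E\}-\mu_0(E).$$

**Lemma 2.** *Let $T$ be a real function on the cube that takes each value with probability at most $\kappa$. Suppose that $\mu_0(|\mathrm{disc}_E|>D)\le D$ for every set $E=\{T>u\}$. Then, however ties are resolved, the probability that at least $q$ of the values $T(\alpha_i\epsilon)$ exceed $T(\epsilon)$ is within $2D+\kappa+1/M$ of $p$.*

**Proof.** Choose $E=\{T>u\}$ with $0\le\mu_0(E)-q/M-D\le\kappa$. If $\epsilon\notin E$ and $|\mathrm{disc}_E(\epsilon)|\le D$, then at least $q$ shifted rows lie in $E$, so the event occurs. It therefore fails with probability at most $q/M+2D+\kappa$.

Next choose $E$ with $0\le(q-1)/M-D-\mu_0(E)\le\kappa$. If $\epsilon\in E$ and $|\mathrm{disc}_E(\epsilon)|\le D$, the event fails. This has probability at least $(q-1)/M-2D-\kappa$.

If either choice of $E$ is impossible, the corresponding bound is trivial. $\square$

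For scalar SPS, $E$ is a union of two halfspaces. To show that few shifts $y$ are bad, we average over well-spread laws on the bad shifts.

A *source* is a random vector $Y\in\{\pm1\}^n$, together with a set $H$ of at most $3r$ coordinates, such that $Y_H$ is constant and
$$\mathbb P(Y=y)\le e^{2r}2^{-n},\qquad\mathbb P(Y_J=y_J)\le(3/4)^{|J|}\quad\text{for all }y\text{ and all }J\text{ disjoint from }H.\tag{1}$$
Given a source, we write $\bar g(x)\doteq\mathbb E\,g(xY)$ and $\|\beta\|\doteq(\mathbb E|\beta(Y)|^2)^{1/2}$. Note that $\mu_0(\bar g)=\mu_0(g)$. The following construction is due to Göös et al. (2016).

**Lemma 3.** *Every set $B$ with $\mu_0(B)\ge e^{-r}$ supports a source.*

**Proof.** Let $X$ be uniform on $B$. Take a maximal $H$ for which some $y_H$ has $\mathbb P(X_H=y_H)\ge(3/4)^{|H|}$, and let $Y$ be $X$ conditioned on this event. Maximality gives the second part of (1). Also $(3/4)^{|H|}\le e^r2^{-|H|}$, so $|H|\le3r$. The density of $Y$ is at most $e^r(4/3)^{3r}\le e^{2r}$. $\square$

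The next lemma is the Fourier estimate on which the proof rests. Rao and Yehudayoff (2022) proved a related decay for most points of the cube. We need it on the rows of the table, for sources and frequencies that are chosen after the table is seen. Step 3 below uses the elementary sine inequality from their proof and a moment argument in the manner of Rudin (1960).

**Lemma 4.** *For a typical table the following holds. Take any source, any complex function $\beta$ and any $\psi\in\mathbb R^n$. Put*
$$G(x)\doteq\mathbb E\big[\beta(Y)e^{\mathrm i\langle\psi,xY\rangle}\big],\qquad U\doteq\sum_{t\notin H}\sin^2(2\psi_t).$$
*Then, for $\nu\in\{\mu,\mu_0\}$,*
$$\|G\|_\nu\le C\|\beta\|\big(e^{-U/16}+\eta^{1/9}e^{-U/r^3}+\Delta\big).$$

**Proof.** The coordinates in $H$ only multiply $G$ by a unimodular function of $x$. Since $e^{\mathrm i\pi x_tY_t/2}=\mathrm ix_tY_t$, so does a shift of $\psi_t$ by $\pi/2$, once $\beta$ is replaced by $Y_t\beta$. We may thus assume that $\psi_H=0$ and $|\psi_t|\le\pi/4$ for all $t$. Then $\|\psi\|_2^2\le U\le4\|\psi\|_2^2$.

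*Step 1: the uniform law.* Let $Y'$ be an independent copy of $Y$. Expanding the square and applying Cauchy–Schwarz gives
$$\|G\|_\nu^2\le\|\beta\|^2\big(\mathbb E|\hat\nu(\psi(Y-Y'))|^2\big)^{1/2}.\tag{2}$$
With $s_t=\sin^2(2\psi_t)$, expanding the product below and using (1) gives
$$\mathbb E\,\hat\mu_0(\psi(Y-Y'))^2=\mathbb E\prod_t\big(1-s_t+s_t\mathbb I(Y_t=Y'_t)\big)\le\prod_t(1-s_t/4)\le e^{-U/4}.\tag{3}$$
This settles $\nu=\mu_0$.

*Step 2: $\nu=\mu$ and $U\le r^3$.* By Hoeffding's inequality, a typical table has $|\langle c_s,c_t\rangle|\le CM\sqrt\eta$ for all $s\ne t$. By F2 and the bounded differences inequality, it also has
$$|\hat\mu(v)-\hat\mu_0(v)|\le Cr^3\eta^{1/4}\quad\text{whenever }\|v\|_1\le4r^3\eta^{-1/4}.\tag{4}$$

Let $\|v\|_2^2\le4r^3$. Write $v=v'+v''$, where $v'$ keeps the entries larger than $\eta^{1/4}$ in modulus. Then $\|v'\|_1\le4r^3\eta^{-1/4}$. Condition on the values of $\epsilon$ on the support of $v'$. The conditional mean of $\hat\mu(v\epsilon)$ is $\hat\mu(v'\epsilon)\hat\mu_0(v'')$, which by (4) is within $Cr^3\eta^{1/4}$ of $\hat\mu_0(v)$.

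Flipping one of the remaining signs $\epsilon_t$ changes $\hat\mu(v\epsilon)$ by at most
$$2|v_t|\,\Big|\frac1M\sum_i\alpha_{i,t}z_i\Big|+2v_t^2,\qquad z_i=e^{\mathrm i\langle v,\alpha_i\epsilon\rangle}.$$
The matrix $(v''_sv''_t\langle c_s,c_t\rangle/M)_{s,t}$ has operator norm at most $\sqrt\eta+C\sqrt\eta\|v\|_2^2$, as one sees by separating its diagonal. Also $\sum_t(v_t'')^4\le\sqrt\eta\|v\|_2^2$. Hence the squared changes sum to at most $Cr^3\sqrt\eta$. Applying F1 to the real and imaginary parts,
$$\mathbb P\big(|\hat\mu(v\epsilon)-\hat\mu_0(v)|>Cr^3\eta^{1/4}\big)\le e^{-5r}.$$

For a uniform pair $(y,y')$ conditioned on its disagreement set, $\psi(y-y')$ has the law of $v\epsilon$ for some $v$ with $\|v\|_2^2\le4r^3$. The pair $(Y,Y')$ has density at most $e^{4r}$. Therefore
$$\mathbb E\big|(\hat\mu-\hat\mu_0)(\psi(Y-Y'))\big|^2\le Cr^6\sqrt\eta+4e^{-r}.$$
With (2) and (3) this yields $\|G\|_\mu\le\|\beta\|(e^{-U/16}+Cr^{3/2}\eta^{1/8})$. This suffices, because $U\le r^3$.

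*Step 3: $\nu=\mu$ and $U>r^3$.* Fix a partition of the rows into at most $2L$ groups, each of size at most $N=\lceil1/\eta\rceil$. A *pattern* is a vector $\rho\in\mathbb Z^M$ that is supported in one group, has $\|\rho\|_1\le2r$, and has an entry equal to $\pm1$. There are at most $2Le^{3r^2}$ patterns. Call $\rho$ *resonant* if
$$\sum_t\sin^2(\psi_t\langle\rho,c_t\rangle)\le\|\psi\|_2^2/32.$$
We claim that, for a typical table, no $\psi$ under consideration has $J\doteq\lceil128L\rceil$ resonant patterns with disjoint supports.

Suppose that such patterns exist. Let
$$Z_t=\{z\in\mathbb Z:|z|\le2r,\ |\sin(\psi_tz)|<|\psi_t|/2\}.$$
No two elements of $Z_t$ differ by $2$, because
$$|\psi_t|\le|\sin2\psi_t|\le|\sin(\psi_tz)|+|\sin(\psi_t(z+2))|.$$
Let $p_t$ be the fraction of the $J$ patterns with $\langle\rho,c_t\rangle\notin Z_t$. Resonance gives $\sum_tp_t\psi_t^2\le\|\psi\|_2^2/8$. As $\psi_t^2\le1$, at least $\|\psi\|_2^2/2\ge r^3/8$ columns have $p_t\le1/4$.

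Now fix disjointly supported patterns, a column $t$, and a set $Z$ with no two elements differing by $2$. The events $\{\langle\rho,c_t\rangle\in Z\}$ are independent, and each has probability at most $1/2$ because of the entry $\pm1$. Three quarters of them occur with probability at most $e^{-J/8}$. A union bound over the patterns, the columns and the sets, which no longer involves $\psi$, bounds the failure probability by
$$e^{4r^2J}\big(n\,2^{4r+1}e^{-J/8}\big)^{\lceil r^3/8\rceil}\le e^{4r^2J-r^3J/128}\le e^{-L}.$$
This proves the claim.

Discard the supports of a maximal disjoint family of resonant patterns. This removes at most $2rJ$ rows, and no resonant pattern is supported on the remaining rows. Put $X_i=e^{\mathrm i\langle\psi,\alpha_i\epsilon\rangle}$. For complex coefficients $\zeta_i$ on the remaining rows of one group, we show that
$$\Big(\mathbb E\Big|\sum_i\zeta_iX_i\Big|^{2r}\Big)^{1/2r}\le C\sqrt r\,\|\zeta\|_2.\tag{5}$$
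Normalize so that $\|\zeta\|_2=1$. The coefficients of modulus above $r^{-1/2}$ contribute at most $\sqrt r$, so remove them. Expand the moment as a sum over $2r$-tuples of rows.

- If some row occurs exactly once, the expectation of the product of the $X_i$ and $\overline{X_i}$ is $\prod_t\cos(\psi_t\langle\rho,c_t\rangle)$ for a nonresonant pattern $\rho$. Its modulus is at most $e^{-r^3/256}$. These tuples contribute at most $N^re^{-r^3/256}\le1$.
- The other tuples contribute at most $(2r)!$ times the coefficient of $z^{2r}$ in $\prod_i(e^{z|\zeta_i|}-z|\zeta_i|)$. Evaluate at $z=\sqrt r$ and use $e^s-s\le e^{s^2}$ on $[0,1]$. The contribution is at most $(2r)!\,r^{-r}e^r\le(4er)^r$.

This proves (5).

Finally, let $\zeta\in\mathbb C^M$ with $\|\zeta\|_2^2\le M$, and let $W(y)=M^{-1}\sum_i\zeta_ie^{\mathrm i\langle\psi,\alpha_iy\rangle}$. Use Cauchy–Schwarz on the discarded rows and (5) on each group. This gives
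$$\big(\mathbb E|W(\epsilon)|^{2r}\big)^{1/2r}\le\sqrt{2rJ/M}+C\sqrt{2rL/M}\le C\Delta.$$
By (1), $\|W\|\le e\,(\mathbb E|W(\epsilon)|^{2r})^{1/2r}$. Since $\|G\|_\mu=\sup_\zeta|\mathbb E\,\beta(Y)W(Y)|$, we obtain $\|G\|_\mu\le C\|\beta\|\Delta$. $\square$

The next lemma says that a function of $O(k)$ coordinates costs $kL$ in a union bound, while the choice of the source costs only $r$. It combines a self-normalized exponential inequality (cf. Bercu and Touati, 2008) with a PAC-Bayesian change of measure (McAllester, 1999).

A *$k$-configuration* consists of:

- a list $t_1,\dots,t_l$ of $l\le5k$ distinct coordinates;
- an index $0\le l_0\le l$;
- two functions $F,F'$ of the form $\Phi(\text{affine function of the listed coordinates})$.

Let $F^{(j)}$ be the average of $F$ over $x_{t_{j+1}},\dots,x_{t_l}$. Write $F^{(j)}-F^{(j-1)}=x_{t_j}d_j$, where $d_j$ depends only on $x_{t_1},\dots,x_{t_{j-1}}$.

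**Lemma 5.** *For a typical table, the following holds for all $1\le k\le e^L$, all $k$-configurations and all sources.*

*(a) For $g=F^{(l_0)}-F'$,*
$$|\mu(\bar g)-\mu_0(\bar g)|\le C\sum_{\nu\in\{\mu,\mu_0\}}\Big(\sqrt{k\eta}\,\|\bar g\|_\nu+\sqrt{\tfrac rM\,\nu(\overline{g^2})}\Big)+Ce^{-2L}.$$

*(b) For $h_j=x_{t_j}d_j$, and also for $h_j=x_{t_j}d_jF^{(j-1)}$, with all sums taken over $j>l_0$,*
$$\Big|\sum_j\mu(\bar h_j)\Big|\le C\Big(k\eta\sum_j\|\bar h_j\|_\mu^2\Big)^{1/2}+C\Big(\frac rM\sum_j\mu(\overline{h_j^2})\Big)^{1/2}+Ce^{-2L}.$$

**Proof.** Replace $F$ and $F'$ by elements of the net in F3, with $\varepsilon=e^{-10L}$. This changes $g$, $h_j$ and their squares by $O(\varepsilon)$ in $L^1(\mu_0)$. By (1), their barred versions change by $O(e^{-6L})$ at every point. Both sides of (a) and (b) thus change by $O(e^{-2L})$. So it suffices to treat $e^{CkL}$ fixed configurations for each $k$.

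Let $N=\lceil kL/r\rceil$, and fix points $y^1,\dots,y^N$ of the cube. In case (a) put
$$\xi(x)=\frac1N\sum_{s=1}^Ng(xy^s)-\mu_0(g),\qquad\Xi=\sum_i\Big(\lambda\xi(\alpha_i)-\frac{\lambda^2}2\big(\xi(\alpha_i)^2+\mu_0(\xi^2)\big)\Big).$$
In case (b) put
$$\xi_j(x)=\frac1N\sum_{s=1}^Nh_j(xy^s),\qquad\Xi=\sum_{i,j}\Big(\lambda\xi_j(\alpha_i)-\frac{\lambda^2}2\xi_j(\alpha_i)^2\Big).$$
In both cases, the mean of $e^\Xi$ over the table is at most $1$. In (a) this follows from $e^{z-z^2/2}\le1+z+z^2/2$. In (b) it follows from $\cosh z\le e^{z^2/2}$, since $\xi_j(\alpha_i)$ is $\alpha_{i,t_j}$ times a function of earlier columns in the list.

Apply Markov's inequality and a union bound. For a typical table, the mean of $e^\Xi$ over independent uniform $y^1,\dots,y^N$ is then at most $e^{CkL}$. This holds for all $k$, all the fixed configurations, and all $\lambda=\pm2^j$ with $j$ an integer and $|j|\le CL$.

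Now let $y^1,\dots,y^N$ be independent copies of any source. Their joint density is at most $e^{2rN}\le e^{6kL}$, so Jensen's inequality gives $\mathbb E\,\Xi\le CkL$. Moreover,
$$\mathbb E\,\xi(x)^2\le(\bar g(x)-\mu_0(\bar g))^2+\overline{g^2}(x)/N,\qquad\mathbb E\,\xi_j(x)^2\le\bar h_j(x)^2+\overline{h_j^2}(x)/N.$$
Let $D$ be the quantity inside the absolute value in the claim. We obtain $\lambda D\le C\lambda^2V+Ck\eta$, where
$$V=\sum_\nu\big(\|\bar g\|_\nu^2+\nu(\overline{g^2})/N\big)\ \text{ in (a)},\qquad V=\sum_j\big(\|\bar h_j\|_\mu^2+\mu(\overline{h_j^2})/N\big)\ \text{ in (b)}.$$
As $V\le Ck$, we can choose $\lambda$ with the sign of $D$ and with $|\lambda|$ within a factor $2$ of $(k\eta/(V+e^{-6L}))^{1/2}$. The lemma follows, since $k\eta/N\le r/M$. $\square$

Now fix a source and a halfspace $f(x)=\mathbb I(\sum_ta_tx_t\le u)$. Changing signs of coordinates of $Y$ preserves (1), and $(a,u)$ can be perturbed without changing $f$. We may thus assume that all $a_t>0$ and that the value $u$ is not attained.

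Relabel the coordinates outside $H$ as $1,\dots,n'$, so that $a_1\ge\dots\ge a_{n'}$. Put
$$s_t(x)\doteq\sum_{j\in H}a_jx_j+\sum_{j\le t}a_jx_j-u,\qquad b_a(s)\doteq e^{-s^2/2a^2},\qquad U(\omega)\doteq\sum_{t\le n'}\sin^2(2\omega a_t).$$
As in Halász (1977), small-ball probabilities will be bounded by Fourier integrals. For $a>0$ define
$$Q_\lambda(a)\doteq\frac a{\sqrt{2\pi}}\int e^{-a^2\omega^2/2-\lambda U(\omega)}\,d\omega,\qquad Q\doteq Q_{1/16}+\eta^{1/9}Q_{1/r^3}.$$

**Lemma 6.** *(a) The function $Q$ is continuous and nondecreasing, $Q(\infty)\ge1$, and $Q(a)/a$ is nonincreasing. Moreover, $\sum_{t\le n'}Q(a_t)^2\le C$.*

*(b) Let the table satisfy Lemma 4, let $Q(\ell)\ge\Delta$, and let $0\le t\le n'$. Let $R$ be a random variable independent of $Y$ with*
$$|\mathbb E\,e^{\mathrm i\omega R}|\le C\exp\Big(-\frac{\ell^2\omega^2}2-\frac1{16}\sum_{t<j\le n'}\sin^2(2\omega a_j)\Big).\tag{6}$$
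*Then, for all $a>0$, all $\beta$ and $\nu\in\{\mu,\mu_0\}$,*
$$\big\|\,x\mapsto\mathbb E\big[|\beta(Y)|\,b_a(s_t(xY)+R)\big]\big\|_\nu\le C\|\beta\|\,Q(a).$$

**Proof.** (a) Let $\xi_t$ be independent, each the difference of two independent Poisson variables with mean $\lambda/4$. The variable $X=4\sum_{t\le n'}a_t\xi_t$ has characteristic function $e^{-\lambda U}$, so $Q_\lambda(a)=\mathbb E\,b_a(X)$. This formula and the defining integral give the first sentence of (a).

The Poisson identity $\mathbb E[Ng(N)]=\mathbb EN\cdot\mathbb Eg(N+1)$ yields
$$\mathbb E[\xi_t\operatorname{sgn}X]=\frac\lambda4\,\mathbb E\big[\operatorname{sgn}(X+4a_t)-\operatorname{sgn}(X-4a_t)\big]\ge\frac\lambda2\,\mathbb P(|X|<a_t).$$
The $\xi_t$ are orthogonal with variance $\lambda/2$. Bessel's inequality therefore gives $\sum_t\mathbb P(|X|<a_t)^2\le2/\lambda$.

The tent function $\Lambda(s)=(1-|s|/a)_+$ and the law of $X$ have nonnegative Fourier transforms. Hence $\mathbb E\Lambda(X-v)\le\mathbb E\Lambda(X)\le\mathbb P(|X|<a)$ for all $v$. Since
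$$b_a\le\sum_{j\in\mathbb Z}e^{-(|j|-1)_+^2/2}\Lambda(\cdot-ja),$$
we get $Q_\lambda(a)\le5\,\mathbb P(|X|<a)$. Thus $\sum_tQ(a_t)^2\le C(1+\eta^{2/9}r^3)\le C$.

(b) Write $b_a(s)=\frac a{\sqrt{2\pi}}\int e^{-a^2\omega^2/2+\mathrm i\omega s}d\omega$. Apply Minkowski's inequality, then Lemma 4 with $\psi_j=\omega a_j$ on $H\cup\{1,\dots,t\}$ and $\psi_j=0$ elsewhere, and then (6). The norm is at most
$$C\|\beta\|\big(Q(a)+\Delta\min\{1,a/\ell\}\big).$$
By (a), $\Delta\min\{1,a/\ell\}\le Q(\ell)\min\{1,a/\ell\}\le Q(a)$. $\square$

**Lemma 7.** *For a typical table, every halfspace $E$ satisfies $\mu_0(|\mathrm{disc}_E|>C\Delta)\le2\eta$.*

**Proof.** Let $f$ be the indicator of $E$, and write $\mathcal D(g)\doteq\mu(\bar g)-\mu_0(g)$. Then $\mathcal D(f)=\mathbb E\,\mathrm{disc}_E(Y)$. By Lemma 3, applied to $\{\mathrm{disc}_E>C\Delta\}$ and to $\{\mathrm{disc}_E<-C\Delta\}$, it suffices to prove that $|\mathcal D(f)|\le C\Delta$ for every source.

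We reveal the coordinates in blocks of doubling length, replacing the unrevealed ones by a Gaussian. Let $Z$ be standard normal. For a smoothing scale $\ell>0$, define
$$\sigma_k^2\doteq\ell^2+\sum_{k<t\le n'}a_t^2,\qquad F_k(x)\doteq\Phi(-s_k(x)/\sigma_k).$$
Both $|\cos z|$ and $e^{-z^2/2}$ are at most $e^{-\sin^2(2z)/8}$. So (6) holds for any independent sum that contains $\ell Z$ and, for all but at most one $j>t$, a sign or a standard Gaussian multiplied by $a_j$. This covers every use of Lemma 6(b) below.

*Step 1: smoothing.* If $\inf Q<\Delta$, choose $\ell$ with $Q(\ell)=\Delta$. We have
$$|f-F_{n'}|\le b_\ell(s_{n'})\le\sqrt2\,\mathbb E\,b_\ell(s_{n'}+\ell Z),$$
so Lemma 6(b) gives $|\mathcal D(f-F_{n'})|\le C\Delta$. If $\inf Q\ge\Delta$, choose $\ell$ so small that $|f-F_{n'}|\le\Delta$ everywhere. In both cases $Q(\ell)\ge\Delta$.

*Step 2: the leading coordinates.* Lemma 5(a), with $k=r$, $l_0=l$ and $F'$ constant, gives $|\mathcal D(F_{\min\{r,n'\}})|\le C\Delta$. If $n'\le r$, we are done.

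Otherwise let $k$ run over those of $r,2r,4r,\dots$ that are below $n'$, and put $k'=\min\{2k,n'\}$. There are at most $2L$ blocks $(k,k']$. Within a block, let $F^{(t)}$ be the average of $F_{k'}$ over $x_{t+1},\dots,x_{k'}$. Then
$$F_{k'}-F_k=g_k+\sum_{k<t\le k'}x_td_t,\qquad g_k\doteq F^{(k)}-F_k,\qquad x_td_t\doteq F^{(t)}-F^{(t-1)}.\tag{7}$$
These functions come from a $k$-configuration, since $|H|+k'\le5k$. By Lemma 6(a),
$$\sum_kk\,Q(a_k)^2\le2\sum_tQ(a_t)^2\le C,\qquad\text{and so}\qquad Q(a_k)\le C/\sqrt k.\tag{8}$$

*Step 3: the Gaussian replacement errors.* Let $Z'$ be a standard Cauchy variable independent of $Z$. The density of $Z+Z'$ at $z$ is at least $1/(C(1+z^2))$, and $a_{k+1}\le\sigma_k$. Hence F4 gives
$$|g_k|\le\frac{Ca_{k+1}\sigma_k}{\sigma_k^2+s_k^2}\le C\,\mathbb E\,b_{a_{k+1}}(s_k+\sigma_kZ+\sigma_kZ').$$
By Lemma 6(b), for both choices of $\nu$,
$$\big\|\overline{|g_k|}\big\|_\nu\le CQ(a_k).\tag{9}$$
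By (8) and (9), the blocks with $k>1/\eta$ contribute at most $C\sqrt\eta$ to $\sum_k|\mathcal D(g_k)|$.

There are at most $2r$ other blocks. For these we use Lemma 5(a), the bound $g_k^2\le|g_k|$, Cauchy–Schwarz and (8):
$$\sum_{k\le1/\eta}|\mathcal D(g_k)|\le C\sum_{k\le1/\eta}\Big(\sqrt{k\eta}\,Q(a_k)+\sqrt{rQ(a_k)/M}+e^{-2L}\Big)\le C\Delta.$$

*Step 4: the martingale terms.* For $t\in(k,k']$ put $R_t=\sum_{t<j\le k'}a_j\epsilon_j+\sigma_{k'}Z$. Then
$$|d_t|\le\tfrac12\,\mathbb P(|s_{t-1}+R_t|\le a_t)\le\mathbb E\,b_{a_t}(s_{t-1}+R_t).$$
Let $\beta_t=\mathbb E[Y_t\mid Y_1,\dots,Y_{t-1}]$. The chain rule for relative entropy, Pinsker's inequality and (1) give $\sum_t\|\beta_t\|^2\le4r$.

Let $h_t$ be either $x_td_t$ or $x_td_tF^{(t-1)}$. In the expectation defining $\bar h_t$, the factor $Y_t$ can be replaced by $\beta_t$. Lemma 6(b) thus gives $\|\bar h_t\|_\mu\le C\|\beta_t\|Q(a_k)$.

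Put $V\doteq\sum_{r<t\le n'}\mu(\overline{d_t^2})$. Apply Lemma 5(b) to each block, and then Cauchy–Schwarz over the blocks:
$$\Big|\sum_{r<t\le n'}\mu(\bar h_t)\Big|\le C\Big(\eta\sum_kkQ(a_k)^2\sum_t\|\beta_t\|^2\Big)^{1/2}+C\sqrt{\frac{rLV}M}+CLe^{-2L}\le C\Delta(1+\sqrt V).\tag{10}$$

It remains to bound $V$. We have $(F^{(t)})^2-(F^{(t-1)})^2=2x_td_tF^{(t-1)}+d_t^2$ and $(F^{(k)})^2\ge F_k^2-2|g_k|$. Telescoping gives
$$\sum_td_t^2\le1+2\sum_k|g_k|-2\sum_tx_td_tF^{(t-1)}.$$
By (8), (9) and (10) with the second choice of $h_t$, we get $V\le C+C\Delta\sqrt V$. Hence $V\le C$.

Now (10) with the first choice of $h_t$, together with $\mu_0(x_td_t)=0$, gives $|\mathcal D(\sum_tx_td_t)|\le C\Delta$. Summing (7) over the blocks completes the proof. $\square$

**Theorem 8.** *Let $2\le m\le2^n$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the table,*
$$\big|\mathbb P_A(\theta^*\in\mathcal C_p)-p\big|\le C\,\Psi\!\left(\frac{\log(nm/\delta)}m\right)$$
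*holds simultaneously for all $0<q<m$ and all systems satisfying A1 and A2.*

**Proof.** We may assume that $\eta$ is small, since otherwise the bound is trivial. Then $m$ is large, so Lemma 7 fails with probability at most $Ce^{-L}\le\delta$.

Condition on the regressors and on $\{|w_t|\}$. The signs $\epsilon_t=\operatorname{sgn}w_t$ are then independent and uniform. With $T(x)=\big|\sum_t\varphi_t|w_t|x_t\big|$, we have $|S_0(\theta^*)|=T(\epsilon)$ and $|S_i(\theta^*)|=T(\alpha_i\epsilon)$.

By nonatomicity, almost surely $T(x)=T(x')$ only for $x'=\pm x$. Each set $\{T>u\}$ is either the whole cube or a disjoint union of two halfspaces. By Lemma 7, Lemma 2 applies with $D=C\Delta$ and $\kappa=2^{1-n}\le2/m$. Averaging over the conditioning proves the claim. $\square$

The good event does not depend on the system. The theorem therefore also covers regressors computed from the table, provided that A1 and A2 hold conditionally on it.

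### 3.3 Scalar regression: the lower bound

Put $s=\log n/m$. Among $n$ columns one can find columns with bias of order $\sqrt s$. We align about $\log(1/s)$ such biases against the noise signs at the rejection boundary, which produces the second logarithm.

**Theorem 9.** *For every rational $p\in(1/2,1)$ there are $c_p,C_p>0$ with the following property. If $q=(1-p)m$ and $m\le n$, then with probability at least $1-C_pm^{-1/4}$ over the table there is a system with*
$$\mathbb P_A(\theta^*\in\mathcal C_p)\le p-c_p\,\Psi\!\left(\frac{\log n}m\right).$$
*Its regressors are deterministic and at least $1$. Its noises are i.i.d., bounded by $2$, and satisfy A1.*

**Proof.** We may assume that $m$ is large. Let $\tau=1-p$ and $\gamma^2=\min\{\gamma_0^2,\log n/(4M)\}$, where $\gamma_0$ is a small constant depending on $p$. Let $k$ be the largest multiple of $4$ with $2^k\le\gamma^{-1/2}$, and let $K=\lceil\log_2(1/\gamma)\rceil$. Decreasing $\gamma_0$ makes $k$ as large, and $2^k\gamma\sqrt k$ as small, as we wish. It suffices to produce a loss of coverage of order $\gamma\sqrt k$.

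*Step 1: an order on a small cube.* In this proof, $\mu_0$ is the uniform law on $\{\pm1\}^K$. Put
$$\Sigma(z)=\sum_{j\le k}z_j,\qquad T(z)=\Sigma(z)+\sum_{j\le K}2^{-j}z_j,\qquad E_y=\{z:T(z)\ge T(y)\}.$$
The function $T$ orders the points first by $\Sigma$ and then lexicographically. The points with given first $k$ coordinates are therefore consecutive; call them a *cell*.

Two adjacent cells contain all $y$ with $|\mu_0(E_y)-\tau|<2^{-k-1}$. Let $y',y''\in\{\pm1\}^k$ be their labels. There is a set $D$ of $k/2$ coordinates with $y''_D=y'_D$ or $y''_D=-y'_D$. Split $D$ into equal parts $D_1$ and $D_2$.

*Step 2: a biased law for the rows.* Let $P$ be the law on $\{\pm1\}^K$ with density
$$\prod_{j\in D_2}\Big(1-\gamma\,x_jy'_j\operatorname{sgn}\sum_{l\in D_1}x_ly'_l\Big).$$
This density is within $\gamma\sqrt k$ of $1$ in $L^2(\mu_0)$. Hence, for all $y$,
$$P(xy\in E_y)\le\mu_0(E_y)+\gamma\sqrt k.\tag{11}$$

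Now let $y$ lie in one of the two cells. Then $z=xy$ has density $1-\gamma\Sigma_2\operatorname{sgn}\Sigma_1+R$, where $\Sigma_l=\sum_{j\in D_l}z_j$ and $\|R\|_{\mu_0}\le\gamma^2k$.

As $k\to\infty$, the set $E_y$ differs from $\{\Sigma>z_p\sqrt k\}$ by measure $o(1)$, uniformly over these $y$. Here $z_p=\Phi^{-1}(p)>0$. Let $G_1,G_2,G_3$ be independent centered Gaussians with variances $\frac14,\frac14,\frac12$, and let $\phi$ be the density of $G_2+G_3$. The central limit theorem and Gaussian integration by parts give
$$k^{-1/2}\mu_0\big(\Sigma_2\operatorname{sgn}(\Sigma_1)\,\mathbb I_{E_y}\big)\to\mathbb E\big[G_2\operatorname{sgn}(G_1)\,\mathbb I(G_1+G_2+G_3>z_p)\big]=\tfrac14\mathbb E\big[\operatorname{sgn}(G_1)\phi(z_p-G_1)\big]\doteq\kappa.$$
We have $\kappa>0$, because $\phi(z_p-s)>\phi(z_p+s)$ for $s>0$.

Put $h=\kappa\gamma\sqrt k/4$. For small $\gamma_0$ we have $h>2\gamma$, and $P(xy\in E_y)\le\mu_0(E_y)-2h$ on the two cells. Using (11) for the remaining $y$, and $\gamma\sqrt k\ll2^{-k}$, we conclude that
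$$\mu_0(E_y)\le\tau+h\quad\Longrightarrow\quad P(xy\in E_y)\le\tau-h.\tag{12}$$

*Step 3: finding such columns in the table.* The signs $\alpha_{i,1}\alpha_{i,t}$, $t\ge2$, form a uniform $M\times(n-1)$ array. Call the array *bad* if it has $K$ distinct columns $t_1,\dots,t_K$ whose rows $x_1,\dots,x_M$ satisfy
$$\#\{i:x_iy\in E_y\}<q\quad\text{for all }y\text{ with }\mu_0(E_y)\le\tau+h.\tag{13}$$

We compare the uniform array with a planted one. Reserve $K$ disjoint groups of $N=\lfloor(n-1)/K\rfloor$ columns. Draw $M$ independent rows from $P$, and write their $j$-th column into a uniformly chosen position in group $j$. By (12) and Hoeffding's inequality, the planted array is bad except with probability $2^Ke^{-8\gamma^2M}\le C_p/m$.

The groups with $j\notin D_2$ are still jointly uniform. Given these groups and their planted positions, the other planted columns are independent. Each has a density whose second moment is at most $(1+\gamma^2)^M\le n^{1/4}$. The density of its group is the average of this density over the $N$ columns, and so has variance at most $n^{1/4}/N$.

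The total variation distance between the two arrays is therefore at most $K(n^{1/4}/N)^{1/2}$. This is at most $C_pn^{-1/4}$, because $K\le C_p\log n$. So the uniform array is bad with probability at least $1-C_pm^{-1/4}$.

*Step 4: the system.* Given columns as in (13), take a large number $B$. Let $\varphi_1=B(k+2)$, let $\varphi_{t_j}$ be $B$ times the coefficient of $z_j$ in $T$, and let the other regressors equal $1$. Let the noises be i.i.d. and symmetric, with $|w_t|$ uniform on $[1,1+1/B]$.

The vector $y$ with $y_j=\operatorname{sgn}(w_1w_{t_j})$ is uniform. As $B\to\infty$, uniformly in the noises,
$$|S_0(\theta^*)|/B\to k+2+T(y),\qquad|S_i(\theta^*)|/B\to k+2+T(x_iy).$$
For large $B$, the inequality $|S_i(\theta^*)|\ge|S_0(\theta^*)|$ thus implies $x_iy\in E_y$. By (13), $\theta^*$ is excluded with probability at least $\tau+h-2^{-K}\ge\tau+h/2$. $\square$

**Corollary 10.** *Fix $p\in(1/2,1)$, and let $m\to\infty$ with $q=(1-p)m$ and $m\le n$. With probability tending to one,*
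$$c_p\,\Psi\!\left(\frac{\log n}m\right)\le p-\inf\mathbb P_A(\theta^*\in\mathcal C_p)\le C\,\Psi\!\left(\frac{\log n}m\right),$$
*where the infimum is over all systems satisfying A1 and A2. In particular, the worst-case coverage tends to $p$ in probability if and only if $m/\log n\to\infty$.*

**Proof.** Combine Theorem 9 with Theorem 8 for $\delta=1/n$. $\square$

### 3.4 Regression with any number of parameters

For $\varphi_t\in\mathbb R^d$, SPS ranks the values $\|\Gamma S_i(\theta)\|_2^2$, where the shaping matrix $\Gamma$ is a function of the regressors. To exclude structural ties we assume:

- **A3.** *Almost surely, the vectors $\Gamma\varphi_1,\dots,\Gamma\varphi_n$ cannot be split into two nonempty, mutually orthogonal groups.*

We use the following result of Kane (2014, Corollary 3). Let $f$ be the indicator of the set where a quadratic polynomial is positive. For small $\eta$, flipping each coordinate of $\epsilon$ independently with probability $\eta$ changes $f(\epsilon)$ with probability at most $C\sqrt\eta\log^C(1/\eta)$.

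**Theorem 11.** *Let $2\le m\le2^n$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the table,*
$$\big|\mathbb P_A(\theta^*\in\mathcal C_p)-p\big|\le C\left(\frac{\log(nm/\delta)}m\right)^{1/7}$$
*holds simultaneously for all $d$, all $0<q<m$ and all systems satisfying A1–A3.*

**Proof.** Again we may assume that $\eta$ is small. Let $\chi_J(x)=\prod_{t\in J}x_t$. By Hoeffding's inequality and a union bound, a typical table has $\mu(\chi_J)^2\le C|J|\eta$ for all $J\ne\emptyset$.

Condition as in Theorem 8, and put $T(x)=\big\|\Gamma\sum_t\varphi_t|w_t|x_t\big\|_2^2$. For $x'\ne\pm x$, A3 makes $T(x)-T(x')$ a nonzero multilinear polynomial in $\{|w_t|\}$. It is therefore almost surely nonzero.

Let $f=\sum_Jf_J\chi_J$ be the indicator of $E=\{T>u\}$. By Parseval's identity,
$$\mu_0(\mathrm{disc}_E^2)=\sum_{J\ne\emptyset}f_J^2\,\mu(\chi_J)^2\le C\sum_Jf_J^2\big(1-(1-2\eta)^{|J|}\big).$$
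The last sum is half the probability in Kane's result, so it is at most $C\eta^{3/7}$. By Chebyshev's inequality, Lemma 2 applies with $D=C\eta^{1/7}$ and $\kappa=2^{1-n}$. $\square$

## 4. Numerical examples

The constants in Section 3 are large and were not optimized. Two direct calculations show that the effect is present at ordinary sizes. Both concern nominal $95\%$ intervals.

### 4.1 Twenty sums

Let $m=20$, $q=1$ and $n=10^4$. By Proposition 1, more than $98.9\%$ of all tables contain two opposite columns. Each of these tables has coverage $50\%$ for some system.

### 4.2 One hundred sums

Let $m=100$, $q=5$ and $n=1000$. Suppose that at most four rows are constant on some triple of columns. Put three equal, dominant regressors there, and take noises close to $\pm1$. Then $\theta^*$ is excluded whenever the three noise signs agree, so the coverage is at most $75\%$. The expected number of such triples is
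$$\binom{1000}3\,\mathbb P\big(\mathrm{Bin}(99,\tfrac14)\le4\big)\approx3.8.$$

## 5. Conclusions

The exact coverage of SPS holds for every $m$, but only on average over the signs. For a frozen random table, we have determined the worst-case loss of coverage in scalar regression up to constant factors. At any fixed level above $1/2$, and for $m\le n$, the loss vanishes exactly when $m$ grows faster than $\log n$. The same growth suffices for any number of parameters. When $m$ must be small and the table is reused, a group table or a fresh reference row is the safer choice.

Two questions remain open: the sharp rate for $d>1$, where the exponent in Theorem 11 is not optimal, and the dependence of the loss on $p$ as $p\to1$.
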